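# SECOND-ORDER SENSITIVITY ALMOST EVERYWHERE IN NONCONVEX QUADRATIC VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study vector optimization problems on a Hilbert space with finitely many quadratic objectives and constraints. The coefficients are $C^{1,1}$ functions of a parameter, the right-hand sides are also perturbed, and the graph of the feasible value map $G$ is replaced by its closure. We assume that one admissible combination of the data is uniformly convex. We prove that, for almost every parameter and right-hand side, the efficient frontier $Q$ has a second-order expansion at almost every one of its points, and that $D^2Q=\operatorname{Min}_C D^2G$ there in every tangent direction. No convexity of the problem, constraint qualification or derivability is assumed. The conclusion fails for cubic objectives.

*2020 Mathematics Subject Classification.* 90C29, 90C31, 90C20, 49J53, 26B05.

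*Key words and phrases.* Perturbation map, second-order contingent derivative, nonconvex quadratic optimization, Alexandrov's theorem, Macbeath region.

## 1. INTRODUCTION

A central task of sensitivity analysis in vector optimization is to recover the derivatives of the efficient frontier from those of the set of attainable values. Consider the problem

$$\operatorname{Min}_C f(w,x)\quad\text{subject to}\quad g(w,x)\in b-K, \tag{1.1}$$

where $w$ lies in a Hilbert space $W$, the parameter is $(x,b)$, and $C$ and $K$ are convex cones. Let $G(x,b)$ be the set of attainable values and let $Q(x,b)=\operatorname{Min}_C G(x,b)$. Tanino [20], [21] compared the contingent derivatives of $Q$ and $G$. Khan and Ward [12] studied the second-order formula

$$D^2Q=\operatorname{Min}_C D^2G. \tag{1.2}$$

The harder half of (1.2) is the inclusion $\subset$. In [12, Theorem 4.9] it is proved when the graph of $G+C$ is convex, the graph of $G$ is second-order derivable, and the reference point is normally minimal. The last two hypotheses concern the unknown map $G$ rather than the data. Later work gives pointwise conditions on the data. For example, Bao and Cao [3] use metric regularity, recession conditions and uniform Henig efficiency in finite dimensions. The scalar theory [4] relies on constraint qualifications and second-order conditions.

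We ask instead whether (1.2) holds at almost every point. For convex problems, Alexandrov's theorem [2] supplies second derivatives almost everywhere, whatever the dimension of $W$. For nonconvex problems, the generic results of [6], [19] rest on semialgebraic geometry or on Sard's theorem, and require $\dim W<\infty$. On a Hilbert space Sard's theorem fails even for cubic polynomials [13]. Lerario, Rizzi and Tiberio [14] recover it under quantitative compactness assumptions, and they single out degree two as a special case. Quadratic maps with very few components have convex images under suitable hypotheses [17], but this is false for general quadratic maps.

Our objective is to prove an Alexandrov theorem for nonconvex quadratic problems and to deduce (1.2). We assume that $f$ and $g$ have finitely many components, quadratic in $w$ and $C^{1,1}$ in $x$. We also assume that some combination of them, with weights in the dual cone, is uniformly convex. A Tikhonov objective $\|w\|^2$ or a norm constraint is enough. Since infima need not be attained, we take the closure of the graph of $G$. The results are as follows.

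- The function whose epigraph is the graph of $G+C$ has a second-order expansion at almost every point of its domain. Its Hessian satisfies a local integral bound independent of $W$ (Theorem 4.3).
- For almost every $(x,b)$, formula (1.2) holds at almost every point of $Q(x,b)$, in every tangent direction. The same is true for proper and weak minimality (Theorem 4.5).
- At an individual right-hand side the set of attainable values can be any compact set. For cubic objectives, (1.2) can fail on a set of positive measure for every $b>0$ (Examples 4.7 and 4.8).

If $\dim W<\infty$ and the data and cones are semialgebraic, the existence of second derivatives almost everywhere follows from stratification. We know of no earlier result of this kind for general nonconvex quadratic problems on a Hilbert space.

The proof identifies normals to the frontier with gradients of low eigenvalues of a family of operators. Organizing the multipliers of a quadratic map by their Morse index is an idea of Agrachev (see [1]). Away from crossings, each eigenvalue gives a Lipschitz manifold of normals. The difficulty is that pieces of higher manifolds can accumulate on a lower one. They could then produce thin spikes in the frontier that a bound on measure does not detect. We exclude these spikes by a covering lemma that treats all scales at once.

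The paper is organized as follows. Section 2 fixes the terminology and lists the cited results. Section 3 proves the covering lemma and a stability theorem for eigenvalues. Section 4 contains the sensitivity results and the examples.

## 2. PRELIMINARIES

We write $B(z,r)$ for a closed ball, $|A|$ for Lebesgue measure, $\mathcal H^k$ for Hausdorff measure, and $C^*$ for the positive dual of a cone $C$. Let $C\subset\mathbb R^m$ be a closed, convex, pointed cone with nonempty interior.

**Definition 2.1.** A point $y\in A\subset\mathbb R^m$ is *minimal* if $A\cap(y-C)=\{y\}$, and *weakly minimal* if $A\cap(y-\operatorname{int}C)=\emptyset$. It is *properly minimal* if it is minimal for some *dilating cone*, that is, a closed, convex, pointed cone whose interior contains $C\setminus\{0\}$. These points form the sets $\operatorname{Min}_CA$, $\operatorname{WMin}_CA$ and $\operatorname{PMin}_CA$.

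**Definition 2.2** (see [12]). Let $\Phi$ be a set-valued map between Euclidean spaces, let $\bar z\in\operatorname{gph}\Phi$, and let $\bar h$ be a direction in the product space. We write $y\in D^2\Phi(\bar z,\bar h)(u)$ if there are $t_k\downarrow0$ and $(u_k,y_k)\to(u,y)$ with
$$\bar z+t_k\bar h+t_k^2(u_k,y_k)\in\operatorname{gph}\Phi .$$
The map is *second-order semidifferentiable* at $\bar z$ in direction $\bar h$ if, for every such pair $(u,y)$, the sequences $t_k\downarrow 0$ and $u_k\to u$ can be prescribed arbitrarily (for large $k$). The contingent derivative is $D\Phi(\bar z)=D^2\Phi(\bar z,0)$.

**Definition 2.3.** A vector $\mathbf n$ is a *Fréchet normal* to a closed set $S$ at $z\in S$ if $\langle\mathbf n,z'-z\rangle\le o(|z'-z|)$ for $z'\in S$. We denote by $\operatorname{nor}S$ the closure of the set of all such pairs $(z,\mathbf n)$ with $|\mathbf n|=1$.

Every boundary point of $S$ carries an element of $\operatorname{nor}S$, as one sees by projecting nearby exterior points onto $S$.

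Besides the area formula and Eilenberg's inequality [9, 3.2.3 and 2.10.25], we use the following facts.

**(F1)** (Stepanov [9, 3.1.9].) A map $\Phi$ on an open subset of a Euclidean space is differentiable at almost every point $q$ at which $|\Phi(q')-\Phi(q)|=O(|q'-q|)$.

**(F2)** ([9, 3.1.6 and 3.2.3].) A locally Lipschitz map from an open subset of $\mathbb R^n$ to $\mathbb R^n$ sends null sets to null sets. For almost every $q$, it has an invertible derivative at every preimage of $q$.

**(F3)** (Caravenna and Daneri [5].) Let $\psi:\mathbb R^n\to\mathbb R$ be convex and differentiable, and call the convex sets $\{\nabla\psi=\theta\}$ its faces. In the disintegration of Lebesgue measure along the faces, the conditional measure on a $k$-dimensional face is absolutely continuous with respect to $\mathcal H^k$. Hence a Borel set is null if, for every $k$, it meets each $k$-dimensional face in an $\mathcal H^k$-null set.

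**(F4)** (See [8], [11, Chapter VII], [18, Section XIII.1].) Let $T$ be a bounded self-adjoint operator on an infinite-dimensional Hilbert space. Its *index* $\operatorname{ind}T$ is the supremum of the dimensions of subspaces on which it is negative definite. The index is lower semicontinuous in $T$. For $j\ge0$ put
$$\lambda_j=\inf_{\dim V=j+1}\ \max_{v\in V,\ \|v\|=1}\langle Tv,v\rangle,\qquad s_j=\lambda_0+\dots+\lambda_{j-1},\qquad s_0=0,\qquad \lambda_{-1}=-\infty .$$
Then $s_j$ is the infimum of $\sum_{s=1}^j\langle Te_s,e_s\rangle$ over orthonormal systems. If $\lambda$ lies in the spectrum and $\operatorname{ind}(T-\lambda)=j<\infty$, then $\lambda_{j-1}<\lambda=\lambda_j$. If $\lambda_{j-1}<\lambda_j$, then $\lambda_0,\dots,\lambda_{j-1}$ are isolated eigenvalues, and $s_j$ is an analytic function of the operator near $T$.

## 3. AUXILIARY RESULTS

We begin with the covering lemma. Let $\psi,\tilde\psi:\mathbb R^n\to\mathbb R$ be convex, and put
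$$\lambda=\psi-\tilde\psi,\qquad h=\psi+\tilde\psi+\tfrac12|\cdot|^2,$$
$$\Gamma=\{(\theta,\beta-\alpha):\ \beta\in\partial\psi(\theta),\ \alpha\in\partial\tilde\psi(\theta)\}.$$
The conjugate $h^*$ is finite and superlinear, and $\nabla h^*=(\partial h)^{-1}$ is $1$-Lipschitz. Thus $\nu(O)=|\partial h(O)|$ defines a locally finite Borel measure. For $z=(\theta,\eta)\in\Gamma$ and $r>0$ let
$$V(z,r)=\{\theta'\in B(\theta,2r):\ |\lambda(\theta')-\lambda(\theta)-\langle\eta,\theta'-\theta\rangle|\le r^2\}.$$

**Lemma 3.1.** *Let $O\subset\mathbb R^n$ be bounded and open. Let $\mathcal F$ be a family of pairs $(z,r)\in\Gamma\times(0,r_0]$ with $V(z,r)\subset O$. Then there are countably many balls in $\mathbb R^{2n}$, with radii $\rho_s\le8r_0$, such that each $B(z,r)$ with $(z,r)\in\mathcal F$ lies in one of them, and*
$$\sum_s\rho_s^n\le c_n\,\nu(O).$$
*The constant $c_n$ depends only on $n$.*

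When all the radii are equal, this is essentially the Minkowski content estimate of Fu, Pokorný and Rataj [10], which builds on [7] and [16]. The sets $M$ below are versions of the Macbeath regions used in [7]. We need to allow different radii and to localize the bound to $O$.

*Proof.* Put
$$d(\zeta',\zeta)=h^*(\zeta')-h^*(\zeta)-\langle\nabla h^*(\zeta),\zeta'-\zeta\rangle\in[0,\tfrac12|\zeta'-\zeta|^2].$$
Let $\theta=\nabla h^*(\zeta)$ and $\theta'=\nabla h^*(\zeta')$. By Fenchel's identity, $d(\zeta',\zeta)\le\varepsilon$ exactly when $\zeta'$ is an $\varepsilon$-subgradient of $h$ at $\theta$. Also
$$d(\zeta,\zeta')=h(\theta')-h(\theta)-\langle\zeta,\theta'-\theta\rangle. \tag{3.1}$$
Define
$$M(\zeta,r)=\{\xi:\ h^*(\zeta+\xi)+h^*(\zeta-\xi)-2h^*(\zeta)\le r^2\}.$$
This set is compact, convex and symmetric, and it contains $B(0,r)$. Its elements satisfy $d(\zeta\pm\xi,\zeta)\le r^2$. By convexity, if the second difference at $\xi$ is at most $tr^2$ with $t\ge1$, then $\xi\in tM(\zeta,r)$.

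Suppose that $\zeta'-\zeta$ and $\xi$ lie in $\frac12M(\zeta,r)$. The second difference of $h^*$ at $\zeta'$ with step $\xi$ is
$$d(\zeta'+\xi,\zeta)+d(\zeta'-\xi,\zeta)-2d(\zeta',\zeta)\le2r^2 .$$
Hence $M(\zeta,r)\subset4M(\zeta',r)$. Applying this twice gives
$$\zeta'-\zeta\in\tfrac18M(\zeta,r)\quad\Longrightarrow\quad\tfrac14M(\zeta,r)\subset M(\zeta',r)\subset4M(\zeta,r). \tag{3.2}$$

Round each radius in $\mathcal F$ down to the form $2^{-i}r_0$. The hypothesis is preserved, and it suffices to double the radii of the final balls. For $(z,r)\in\mathcal F$ fix a representation $z=(\theta,\beta-\alpha)$ and put $\zeta=\theta+\alpha+\beta\in\partial h(\theta)$. We call $\zeta+\frac1{17}M(\zeta,r)$ the *cell* of $(z,r)$.

Every cell lies in $\partial h(O)$. Indeed, if $\zeta'$ is in the cell, then $\zeta-\zeta'\in M(\zeta',r)$ by (3.2), so $d(\zeta,\zeta')\le r^2$. The right side of (3.1) is the sum of the three nonnegative terms
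$$\tfrac12|\theta'-\theta|^2,\qquad \psi(\theta')-\psi(\theta)-\langle\beta,\theta'-\theta\rangle,\qquad \tilde\psi(\theta')-\tilde\psi(\theta)-\langle\alpha,\theta'-\theta\rangle .$$
Each is at most $r^2$, so $\theta'\in V(z,r)\subset O$.

For $i=0,1,\dots$ in turn, select a maximal family of cells of radius $2^{-i}r_0$ that are disjoint from each other and from all cells selected earlier. There are countably many selected cells, and their total volume is at most $\nu(O)$.

The cell of any $(z',r')\in\mathcal F$ meets the cell of a selected pair $(z,r)$ with $r\ge r'$. Write $\theta',\alpha',\beta',\zeta'$ for the data of $z'$, and $\Delta\theta=\theta'-\theta$, and so on. Put $M=M(\zeta,r)$ and $M'=M(\zeta',r)$. Applying (3.2) at a common point of the two cells gives $M'\subset16M$ and $M\subset16M'$. Hence $\Delta\zeta\in M\cap M'$, and
$$|\Delta\theta|^2+\langle\Delta\theta,\Delta\alpha\rangle+\langle\Delta\theta,\Delta\beta\rangle=d(\zeta',\zeta)+d(\zeta,\zeta')\le2r^2 .$$
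All three terms on the left are nonnegative. It follows that $\alpha'$ and $\beta'$ are $2r^2$-subgradients of $\tilde\psi$ and $\psi$ at $\theta$. Thus the convex set $\{\xi:d(\zeta+\xi,\zeta)\le2r^2\}$ contains $\Delta\alpha$ and $\Delta\beta$. It also contains $0$, $\Delta\theta$ and $-\Delta\zeta$. Since $-\Delta\alpha=\Delta\beta+\Delta\theta-\Delta\zeta$, it contains $\pm\Delta\alpha/3$. Therefore $\Delta\alpha\in12M$, and likewise $\Delta\beta\in12M$. We conclude that
$$z'\in z+\big(B(0,2r)\times24M\big).$$

Because $M\supset B(0,r)$, the set $24M$ has an $r$-net of at most $c|M|r^{-n}$ points $\xi$, with $c$ depending only on $n$. One of the balls $B(z+(0,\xi),4r)$ contains $B(z',r')$. The $n$th powers of the radii of these balls add up to at most a constant times the volume of the selected cell. Summing over the selected cells completes the proof. $\square$

For the rest of this section, $T(\theta)$, $\theta\in\mathbb R^n$, is a differentiable family of self-adjoint operators on an infinite-dimensional real Hilbert space. We assume that $T$, $DT$ and the Lipschitz constant of $DT$ are bounded by $\Lambda$ in operator norm. The quantities in (F4) become functions $\lambda_j(\theta)$ and $s_j(\theta)$, and each $\lambda_j$ is $\Lambda$-Lipschitz. Fix an integer $N\ge 0$.

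**Definition 3.2.** The set $L_i$ consists of the pairs $(\theta,\eta)\in\mathbb R^{2n}$ for which there are $\lambda\in\mathbb R$ and unit vectors $v_k$ with
$$(T(\theta)-\lambda)v_k\to0,\qquad\nabla_\theta\langle T(\theta)v_k,v_k\rangle\to\eta,\qquad\operatorname{ind}(T(\theta)-\lambda)=i .$$
We put $L=L_0\cup\dots\cup L_N$.

By (F4), here $\lambda=\lambda_i(\theta)$, and $\theta$ lies in the open set $U_i=\{\lambda_{i-1}<\lambda_i\}$. A diagonal choice of vectors and the semicontinuity of the index give
$$L_i\ni(\theta_k,\eta_k)\to(\theta,\eta)\quad\Longrightarrow\quad(\theta,\eta)\in L_j\ \text{ for some } j\le i \text{ with }\lambda_j(\theta)=\lambda_i(\theta). \tag{3.3}$$
In particular $L$ is closed, and $L_i$ is closed in $U_i\times\mathbb R^n$.

For $j\le N+1$ the function $\psi_j=\frac12(N+1)\Lambda|\cdot|^2-s_j$ is a supremum of convex functions, hence convex. It is locally $C^{1,1}$ on $U_j$, and $\lambda_j=\psi_j-\psi_{j+1}$. For $j\le N$ put
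$$\Sigma_j=\{(\theta,\nabla\psi_j(\theta)-\alpha):\ \theta\in U_j,\ \alpha\in\partial\psi_{j+1}(\theta)\}.$$
This is the graph of the Fréchet superdifferential of $\lambda_j$ over $U_j$. Following Minty [15], let $\Theta_j=(I+\partial\psi_{j+1})^{-1}$, which is the $1$-Lipschitz gradient of a convex function, and put
$$\Psi_j(\zeta)=\big(\Theta_j\zeta,\ \nabla\psi_j(\Theta_j\zeta)+\Theta_j\zeta-\zeta\big). \tag{3.4}$$
Then $\Psi_j$ is a locally Lipschitz homeomorphism of the open set $\Theta_j^{-1}(U_j)$ onto $\Sigma_j$. Its inverse is $(\theta,\eta)\mapsto\theta+\nabla\psi_j(\theta)-\eta$.

**Lemma 3.3.** *Let $j\le i\le N$ and let $B\subset U_j$ be a closed ball. There is $A\ge0$ such that, for all $(\theta,\eta)\in L_i$ with $\theta\in B$ and all $\theta'\in B$,*
$$\lambda_j(\theta')\le\lambda_i(\theta)+\langle\eta,\theta'-\theta\rangle+A|\theta'-\theta|^2 . \tag{3.5}$$
*In particular, $L_i\subset\Sigma_i$.*

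*Proof.* Let $e_1,\dots,e_j$ be orthonormal eigenvectors of $T(\theta)$ for its $j$ lowest eigenvalues, and put $\tau(\theta')=\sum_s\langle T(\theta')e_s,e_s\rangle$. The function $\tau-s_j$ is nonnegative and vanishes at $\theta$. Its gradient has a Lipschitz constant on $B$ that is independent of $\theta$. Hence $(\tau-s_j)(\theta')\le A_1|\theta'-\theta|^2$ on $B$.

These $j$ eigenvalues are smaller than $\lambda_i(\theta)$, so the vectors of Definition 3.2 satisfy $\langle v_k,e_s\rangle\to0$. Testing $s_{j+1}$ on the asymptotically orthonormal systems $e_1,\dots,e_j,v_k$ gives
$$s_{j+1}(\theta')\le\tau(\theta')+\lambda_i(\theta)+\langle\eta,\theta'-\theta\rangle+\Lambda|\theta'-\theta|^2 .$$
Subtracting $s_j(\theta')$ yields (3.5). For $j=i$, (3.5) says that $\eta$ is a supergradient of $\lambda_i$ at $\theta$. $\square$

We now come to the main result of this section.

**Theorem 3.4.** (a) *For each $\rho>0$, the measure $\mathcal H^n(L\cap\{|\theta|\le\rho\})$ is bounded by a constant depending only on $n$, $N$, $\Lambda$ and $\rho$.*

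(b) *Let $\Pi$ be a locally Lipschitz map from an open subset of $\mathbb R^{2n}$ to $\mathbb R^n$. For almost every $q\in\mathbb R^n$ and every $z_0\in L$ with $\Pi(z_0)=q$, there is $\kappa$ such that*
$$|z-z_0|\le\kappa\,|\Pi(z)-q|\qquad\text{for all } z\in L \text{ near } z_0. \tag{3.6}$$

*Proof.* (a) Apply Lemma 3.1 to $\lambda_i=\psi_i-\psi_{i+1}$, the points of $L_i\cap\{|\theta|\le\rho\}$, a common radius $r\le1$, and $O=\{|\theta|<\rho+3\}$. The Lipschitz constant of $h$ on $O$, and hence $\nu(O)$, is bounded in terms of $n,N,\Lambda,\rho$. Let $r\to0$ and sum over $i$.

(b) After localizing, extending and rescaling $\Pi$, we may assume that it is $1$-Lipschitz on $\mathbb R^{2n}$.

*Step 1: a single sheet.* Apply (F2) to $\Pi\circ\Psi_j$. This shows that, outside a null set of points $q$, statement (b) holds with $\Sigma_j$ in place of $L$, for every $j\le N$.

*Step 2: a higher sheet near a lower one.* Fix $j<i\le N$ and a closed ball $B\subset U_j$ with rational center and radius. Let $B'$ be the concentric ball of half the radius. Form $V(z,r)$ and $\nu$ from $\lambda_i=\psi_i-\psi_{i+1}$.

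We claim that there are $A',r_1>0$ with the following property. If $z=(\theta,\eta)\in L_i$, $\theta\in B'$, $r\le r_1$, and $\lambda_i(\theta')=\lambda_j(\theta')$ for some $\theta'\in V(z,r)$, then
$$\operatorname{dist}(z,\Sigma_j)<A'r .$$
To see this, consider on $B$ the function
$$\omega(\vartheta)=\lambda_j(\vartheta)-\lambda_i(\theta)-\langle\eta,\vartheta-\theta\rangle-(A+1)|\vartheta-\theta|^2 .$$
By (3.5), $\omega(\vartheta)\le-|\vartheta-\theta|^2$. Choose $r_1$ so that $\sqrt{4A+5}\,r_1$ is less than the radius of $B'$. Then $V(z,r)\subset\operatorname{int}B$, and $\omega(\theta')\ge-(4A+5)r^2$. So $\omega$ attains its maximum at a point $\theta^*$ with $|\theta^*-\theta|\le\sqrt{4A+5}\,r$, and this point is interior to $B$. Hence
$$\big(\theta^*,\ \eta+2(A+1)(\theta^*-\theta)\big)\in\Sigma_j,$$
which proves the claim.

For $0<\delta\le r_1$ let $\mathcal F_\delta$ consist of the pairs $(z,r)$ such that
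$$z=(\theta,\eta)\in L_i,\quad\theta\in B',\quad\lambda_i(\theta)-\lambda_j(\theta)\le\delta,\quad0<r\le\delta,\quad\operatorname{dist}(z,\Sigma_j)\ge A'r .$$
By the claim, $V(z,r)$ is then contained in
$$O_\delta=\{\theta'\in\operatorname{int}B:\ 0<\lambda_i(\theta')-\lambda_j(\theta')<(2+4\Lambda)\delta\}.$$
These sets decrease to the empty set as $\delta\downarrow0$, so $\nu(O_\delta)\to0$. Since $\Pi$ is $1$-Lipschitz, Lemma 3.1 shows that
$$Z_\delta=\bigcup_{(z,r)\in\mathcal F_\delta}B(\Pi(z),r)$$
has outer measure at most a constant times $\nu(O_\delta)$. Thus $\bigcap_\delta Z_\delta$ is null. We discard these null sets for all the countably many triples $(i,j,B)$, together with the null set of Step 1.

*Step 3: conclusion.* Suppose that (3.6) fails at $z_0=(\theta_0,\eta_0)$ for a remaining $q$. Then there are $z_k\in L$ with
$$0<t_k:=|z_k-z_0|\to0,\qquad|\Pi(z_k)-q|=o(t_k).$$
We may assume that all $z_k$ lie in one $L_i$. By (3.3), $z_0\in L_j\subset\Sigma_j$ for some $j\le i$ with $\lambda_j(\theta_0)=\lambda_i(\theta_0)$.

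If $\operatorname{dist}(z_k,\Sigma_j)=o(t_k)$ along a subsequence, then nearby points of $\Sigma_j$ violate Step 1. So $\operatorname{dist}(z_k,\Sigma_j)\ge\varepsilon t_k$ for some $\varepsilon>0$ and all large $k$. Since $z_k\in\Sigma_i$, we have $j<i$.

Choose $B$ as in Step 2 with $\theta_0\in\operatorname{int}B'$, and put $r_k=\varepsilon t_k/A'$. For each $\delta$ and all large $k$, we have $(z_k,r_k)\in\mathcal F_\delta$ and $q\in B(\Pi(z_k),r_k)$. Hence $q\in\bigcap_\delta Z_\delta$, a contradiction. $\square$

## 4. SENSITIVITY ANALYSIS

Throughout this section $W$ is a real Hilbert space, $X=\mathbb R^p$, $Z=\mathbb R^l$, $Y=\mathbb R^m$, and $n=p+l+m\ge2$. The cases $p=0$ and $l=0$ are allowed. The cones $K\subset Z$ and $C\subset Y$ are closed, convex and pointed, and $\operatorname{int}C\ne\emptyset$. The cone $K$ may have empty interior, so equality constraints are included. We put $F=(g,f):W\times X\to Z\times Y$ and make two assumptions.

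**(A1)** Each component of $F$ has the form $F_s(w,x)=\langle A_s(x)\hat w,\hat w\rangle$, where $\hat w=(w,1)$ and $A_s(x)$ is a bounded self-adjoint operator on $W\times\mathbb R$. The maps $x\mapsto A_s(x)$ are locally $C^{1,1}$ in operator norm.

**(A2)** For each $x$ there are $\bar\mu\in(K\times C)^*$ and $\varepsilon>0$ such that the quadratic part of $\langle\bar\mu,F(\cdot,x)\rangle$ is at least $\varepsilon\|w\|^2$.

Define $G:X\times Z\rightrightarrows Y$ and the three perturbation maps by
$$\operatorname{gph}G=\operatorname{cl}\{(x,b,f(w,x)):\ g(w,x)\in b-K\}, \tag{4.1}$$
$$P=\operatorname{PMin}_CG,\qquad Q=\operatorname{Min}_CG,\qquad R=\operatorname{WMin}_CG .$$

Condition (A2) is stable under small changes of $\bar\mu$ and $x$. So $X$ is covered by countably many open balls $X_0$ such that (A2) holds on the doubled ball with a fixed $\varepsilon$ and a fixed $\bar\mu\in\operatorname{int}(K\times C)^*$. In the proofs we work over one such ball. We call a constant *dimension-free* if it depends only on $n$, $X_0$, $K$, $C$, $\bar\mu$, $\varepsilon$, a $C^{1,1}$ bound for the $A_s$ on the doubled ball, and the radius $\rho$ in the statement concerned. Such a constant does not depend on $W$.

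If $x_k\in X_0$, $c_k\in K\times C$, and $F(w_k,x_k)+c_k$ is bounded, then applying $\bar\mu$ shows that $w_k$ and $c_k$ are bounded. Consequently the closure in (4.1) is superfluous when $\dim W<\infty$. In general,
$$S:=\operatorname{gph}(G+C)=\operatorname{cl}\{(x,F(w,x)+c):\ w\in W,\ x\in X,\ c\in K\times C\}.$$

Choose orthonormal coordinates in $Y$ whose last basis vector $e$ lies in $\operatorname{int}C$. Write the points of $X\times Z\times Y$ as $(q,t)\in\mathbb R^{n-1}\times\mathbb R$. Then $S$ is the epigraph of the lower semicontinuous function
$$\varphi(q)=\inf\{t:\ (q,t)\in S\},$$
and $\varphi>-\infty$ by (A2). Moreover,
$$\operatorname{gph}P\subset\operatorname{gph}Q\subset\operatorname{gph}R\subset\operatorname{gph}\varphi. \tag{4.2}$$

To apply Section 3, we first absorb the cones into the quadratic map. Let $(c_s)$ be a dense sequence in the unit sphere of $K\times C$. Replace $W$ by $W\times\ell^2$ and $F(w,x)$ by $F(w,x)+\sum_st_s^2c_s$. Then (A1) and (A2) persist, and $S$ is the closure of the set of points $(x,F(w,x))$. We write $a=(b,y)$ for points of $Z\times Y$.

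Let $\mu A=\sum_s\mu_sA_s$, and let $E_0$ be the projection of $W\times\mathbb R$ onto $\mathbb R$. For a large dimension-free $\gamma>0$, the operator $E(x)=\bar\mu A(x)+\gamma E_0$ is uniformly positive definite on the doubled ball. In particular $\gamma+\langle\bar\mu,a\rangle$ has a positive lower bound on the part of $S$ over $X_0$. Put
$$T(x,\sigma)=E(x)^{-1/2}\,\sigma A(x)\,E(x)^{-1/2},\qquad\theta=(x,\sigma)\in X_0\times\mathbb R^{l+m}.$$
The formula $E^{-1/2}=\frac2\pi\int_0^\infty(E+t^2)^{-1}dt$ gives dimension-free $C^{1,1}$ bounds for $T$ on bounded sets. Definition 3.2 is local in $\theta$. After multiplying $T$ by cutoff functions, we may therefore use Section 3 over every bounded part of $X_0\times\mathbb R^{l+m}$. We take $N=l+m+1$.

Finally, define
$$J(x,a,\xi,\mu)=\left(\Big(x,\ \mu+\frac{\langle\mu,a\rangle}{\gamma}\bar\mu\Big),\ \frac{(\xi,a)}{\gamma+\langle\bar\mu,a\rangle}\right).$$
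This is a diffeomorphism of $\{\gamma+\langle\bar\mu,a\rangle>0\}$ onto the set of $((x,\sigma),(\hat\xi,\hat a))$ with $\langle\bar\mu,\hat a\rangle<1$. Its inverse is given by
$$(\xi,a)=\frac{\gamma\,(\hat\xi,\hat a)}{1-\langle\bar\mu,\hat a\rangle},\qquad\mu=\sigma-\langle\sigma,\hat a\rangle\bar\mu. \tag{4.3}$$
Let $\mathcal N$ be the set of $(x,a,\xi,\mu)$ with $x\in X_0$ such that $(\xi,-\mu)=s\mathbf n$ for some $s>0$ and some $((x,a),\mathbf n)\in\operatorname{nor}S$.

**Lemma 4.1.** *$J(\mathcal N)\subset L$.*

*Proof.* Since $L$ is closed, it suffices to treat a Fréchet normal $(\xi,-\mu)$ at a point $(x,a)\in S$. Choose a bounded sequence $w_k$ with $F(w_k,x)\to a$. Let $F^{(2)}$ be the quadratic part of $F(\cdot,x)$.

Let $(h_k)$ be bounded in $W$. Along a subsequence, $D_wF(w_k,x)h_k\to a_1$ and $F^{(2)}(h_k)\to a_2$. Then $(x,a+ta_1+t^2a_2)\in S$ for all real $t$. Hence
$$\langle\mu,a_1\rangle=0,\qquad\text{and}\qquad\langle\mu,a_2\rangle\ge0\ \text{ if }a_1=0. \tag{4.4}$$
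The first relation gives $\nabla_w\langle\mu,F(w_k,x)\rangle\to0$. The second shows that $\langle\mu,F^{(2)}\rangle$ has index at most $l+m$. Indeed, a negative subspace of dimension $l+m+1$ would contain unit vectors $h_k\in\ker D_wF(w_k,x)$, and these would violate (4.4).

We may also assume that $D_xF(w_k,x)$ converges to a matrix $F'$. For each $u\in X$, the set $S$ contains points $(x+tu,\ a+tF'u+O(t^2))$ for small $t$ of either sign. Hence $\nabla_x\langle\mu,F(w_k,x)\rangle\to\xi$.

Put $\lambda=\langle\mu,a\rangle/\gamma$, $\sigma=\mu+\lambda\bar\mu$, and $\Xi(x')=\mu A(x')-\langle\mu,a\rangle E_0$. Then
$$T(x',\sigma)-\lambda=E(x')^{-1/2}\,\Xi(x')\,E(x')^{-1/2}. \tag{4.5}$$
The $W$-component of $\Xi(x)\hat w_k$ tends to zero, and so does $\langle\Xi(x)\hat w_k,\hat w_k\rangle$. Therefore $\Xi(x)\hat w_k\to0$. Since $W$ has codimension one, $\operatorname{ind}\Xi(x)\le N$.

Let $v_k$ be the normalization of $E(x)^{1/2}\hat w_k$, whose squared norm tends to $\gamma+\langle\bar\mu,a\rangle$. Then $(T(x,\sigma)-\lambda)v_k\to0$ and
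$$\nabla_{(x,\sigma)}\langle T(x,\sigma)v_k,v_k\rangle\to\frac{(\xi,a)}{\gamma+\langle\bar\mu,a\rangle}.$$
For the $x$-derivative we used (4.5): the terms in which $E^{-1/2}$ is differentiated contain the factor $\Xi(x)\hat w_k$. Thus $J(x,a,\xi,\mu)\in L$. $\square$

For $\omega=((q,t),\mathbf n)\in\operatorname{nor}S$ write $\pi(\omega)=q$.

**Proposition 4.2.** *Assume (A1) and (A2).*

(a) *The part of $\operatorname{nor}S$ with $x\in X_0$ and $|a|\le\rho$ has $\mathcal H^{n-1}$-measure at most a dimension-free constant.*

(b) *For almost every $q\in\mathbb R^{n-1}$ and every $\omega_0\in\operatorname{nor}S$ with $\pi(\omega_0)=q$, there is $\kappa$ such that*
$$|\omega-\omega_0|\le\kappa\,|\pi(\omega)-q|\qquad\text{for all }\omega\in\operatorname{nor}S\text{ near }\omega_0. \tag{4.6}$$

*Proof.* By Lemma 4.1, (4.3) and Theorem 3.4(a), the part of $\mathcal N$ with $|a|\le\rho$ and $1\le|(\xi,\mu)|\le2$ has $\mathcal H^n$-measure at most a dimension-free constant. Eilenberg's inequality gives a corresponding $\mathcal H^{n-1}$ bound on some level set $|(\xi,\mu)|=s\in[1,2]$. Rescaling the normals proves (a).

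For (b), apply Theorem 3.4(b) to the map $\Pi$ defined by
$$\Pi\big(J(x,a,\xi,\mu)\big)=\big(q,\ |(\xi,\mu)|\big),\qquad\text{where }(x,a)=(q,t). \tag{4.7}$$
By Fubini's theorem, for almost every $q$ there is $s>0$ such that $(q,s)$ is not exceptional. Restricting (3.6) to normals of length $s$ gives (4.6). $\square$

We can now prove the analogue of Alexandrov's theorem.

**Theorem 4.3.** *Assume (A1) and (A2). For almost every $q$ with $\varphi(q)<\infty$, the function $\varphi$ is finite and Lipschitz near $q$, is strictly differentiable at $q$, and has an expansion*
$$\varphi(q+h)=\varphi(q)+\langle\nabla\varphi(q),h\rangle+\tfrac12\langle\nabla^2\varphi(q)h,h\rangle+o(|h|^2) \tag{4.8}$$
*with a symmetric matrix $\nabla^2\varphi(q)$. The integral of $\|\nabla^2\varphi\|$ over the set where $x\in X_0$ and $|q|,|\varphi|,|\nabla\varphi|\le\rho$ is at most a dimension-free constant.*

*Proof.* Let $q$ be as in Proposition 4.2(b), with $\varphi(q)<\infty$. The fiber $\operatorname{nor}S\cap\pi^{-1}(q)$ is closed and discrete, so its bounded subsets are finite.

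If $\limsup_{q'\to q}\varphi(q')>\varphi(q)$, then a vertical segment over $q$ consists of boundary points of $S$. Each of them carries an element of the fiber, which is impossible. So $\varphi$ is finite near $q$ and continuous at $q$.

Let $\Omega_q$ be the finite set of elements of $\operatorname{nor}S$ based at $(q,\varphi(q))$. For $q'$ near $q$, the point $(q',\varphi(q'))$ carries an element of $\operatorname{nor}S$, which is close to $\Omega_q$ by compactness. Hence (4.6) gives $|\varphi(q')-\varphi(q)|=O(|q'-q|)$. By (F1), after discarding a null set we may assume that $\varphi$ is differentiable at $q$.

We next prove strict differentiability. Put $\tilde\varphi=\varphi-\varphi(q)-\langle\nabla\varphi(q),\cdot-q\rangle$. If strict differentiability fails, there are $\delta>0$ and $q_k,q_k'\to q$ with
$$\tilde\varphi(q_k')<\tilde\varphi(q_k)-\delta|q_k'-q_k| .$$
Fix $s\in(0,\delta)$ and a closed ball about $q$ on which $|\tilde\varphi|\le\frac s2|\cdot-q|$. Let $\hat q_k$ minimize $\tilde\varphi+s|\cdot-q_k|$ over this ball. For large $k$, comparison with $q_k'$ gives $\hat q_k\ne q_k$, and comparison with $q$ gives $|\hat q_k-q|\le4|q_k-q|$. So $\hat q_k$ is an interior minimizer, and $\varphi$ has a Fréchet subgradient at $\hat q_k$ at distance exactly $s$ from $\nabla\varphi(q)$.

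In the limit we obtain an element of $\Omega_q$ whose normal is a positive multiple of $(\beta_s,-1)$, where $|\beta_s-\nabla\varphi(q)|=s$. Different values of $s$ give different elements. This contradicts the finiteness of $\Omega_q$.

Thus $\varphi$ is strictly differentiable at $q$. In particular it is Lipschitz near $q$, and $\nabla\varphi(q')\to\nabla\varphi(q)$ as $q'\to q$ through points of differentiability. Applying (4.6) to the corresponding normals gives
$$|\nabla\varphi(q')-\nabla\varphi(q)|=O(|q'-q|). \tag{4.9}$$
On the open set where $\varphi$ is locally Lipschitz, extend $\nabla\varphi$ by choosing a limit of gradients at each point of nondifferentiability. The extension still satisfies (4.9). By (F1), it is differentiable at almost every $q$ under consideration. Integrating its first-order expansion along almost every ray from $q$, and using the continuity of $\varphi$, gives (4.8).

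Finally, on the set described in the last assertion, the injective map $q\mapsto(q,\nabla\varphi(q))$ is differentiable almost everywhere, with Jacobian at least $\|\nabla^2\varphi\|$. Its image is a Lipschitz image of a bounded part of $\operatorname{nor}S$, with Lipschitz constant depending only on $\rho$. The area formula and Proposition 4.2(a) give the bound. $\square$

The next result shows that the analogue of Tanino's normal minimality also holds almost everywhere. Let $\mu_Y(q)$ denote the $Y$-component of $(-\nabla\varphi(q),1)$. It belongs to $C^*$, because $S$ is invariant under adding elements of $C$.

**Proposition 4.4.** *Assume (A1) and (A2). For almost every $q$ with $(q,\varphi(q))\in\operatorname{gph}Q$, we have $\mu_Y(q)\in\operatorname{int}C^*$.*

*Proof.* Let $\mathcal B$ consist of the $(x,a,\xi,\mu)\in\mathcal N$ such that $(x,a)\in\operatorname{gph}Q$ and $\langle\mu,c\rangle=0$ for some unit vector $c\in\{0\}\times C$. This is a Borel set, since $S\setminus\operatorname{gph}Q$ is $\sigma$-compact. With $\Pi$ as in (4.7), the set $\Pi(J(\mathcal B))$ contains $\{q\}\times(0,\infty)$ for every point of differentiability $q$ over $X_0$ at which the assertion fails. By (F2) and Lemma 4.1, it suffices to prove that $\Psi_j^{-1}(J(\mathcal B)\cap L_j)$ is null for each $j$.

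By (3.4), $\Psi_j$ identifies the face $\Theta_j^{-1}(\theta)$ isometrically with the convex set $\Sigma_j(\theta)=\{\eta:(\theta,\eta)\in\Sigma_j\}$. In view of (F3), we need only show that
$$\mathcal B_\theta=\{\eta:\ (\theta,\eta)\in J(\mathcal B)\cap L_j\}$$
is null for the Hausdorff measure of dimension $\dim\Sigma_j(\theta)$.

Fix $\theta=(x,\sigma)$ with $\mathcal B_\theta\neq\emptyset$. Since $T$ is linear in $\sigma$, every $(\hat\xi,\hat a)\in\mathcal B_\theta$ satisfies $\langle\sigma,\hat a\rangle=\lambda_j(\theta)$. By (4.3), all these points have the same multiplier $\mu=\sigma-\lambda_j(\theta)\bar\mu$. So one vector $c$ serves for all of them.

The $s$th basis vector of the added space $\ell^2$ is an eigenvector of $T(x,\sigma)$ with eigenvalue $\langle\sigma,c_s\rangle/\langle\bar\mu,c_s\rangle$. As $c_s\to c$, these eigenvalues tend to $\lambda_j(\theta)$. Hence
$$(\theta,\eta^*)\in L_j\subset\Sigma_j,\qquad\text{where }\eta^*=(0,c)/\langle\bar\mu,c\rangle .$$
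The pair $(\theta,\eta^*)$ is outside the range of $J$. So $\eta^*\notin\mathcal B_\theta$, and $\dim\Sigma_j(\theta)\ge1$.

Suppose that two points of $\mathcal B_\theta$ lie on one line through $\eta^*$. By (4.3), the corresponding pairs $(\xi,a)$ differ by a multiple of $(0,c)$. Both points $(x,a)$ lie in $\operatorname{gph}Q$, so this multiple is zero. Thus $\mathcal B_\theta$ meets each line through $\eta^*$ at most once. Polar coordinates about $\eta^*$ in the affine hull of $\Sigma_j(\theta)$ show that it is null. $\square$

We are now ready to establish (1.2).

**Theorem 4.5.** *Assume (A1) and (A2), and let $G$ be given by (4.1). For almost every $(\bar x,\bar b)$ and $\mathcal H^{m-1}$-almost every $\bar y\in Q(\bar x,\bar b)$, the following hold at $\bar z=(\bar x,\bar b,\bar y)$.*

(a) *Near $\bar z$, the graphs of $P$, $Q$ and $R$ coincide with the graph of the Lipschitz function $\varphi$.*

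(b) *There are $\mu\in\operatorname{int}C^*$, $\xi\in X\times Z$ and a quadratic form $\mathfrak q$ on $X\times Z\times Y$ such that*
$$DQ(\bar z)(u)=\{y:\ \langle\mu,y\rangle=\langle\xi,u\rangle\}$$
*and, for every $\bar h\in\operatorname{gph}DQ(\bar z)$ and every $u\in X\times Z$,*
$$D^2Q(\bar z,\bar h)(u)=\operatorname{Min}_CD^2G(\bar z,\bar h)(u)=\{y:\ \langle\mu,y\rangle=\langle\xi,u\rangle+\mathfrak q(\bar h)\}. \tag{4.10}$$
*Formula (4.10) remains true with $P$ or $R$ in place of $Q$, with $\operatorname{PMin}_C$ or $\operatorname{WMin}_C$ in place of $\operatorname{Min}_C$, and with $G+C$ in place of $G$.*

(c) *The maps $P$, $Q$, $R$ and $G+C$ are second-order semidifferentiable at $\bar z$ in every such direction $\bar h$.*

*Proof.* Since $e\in\operatorname{int}C$, the last coordinate is a Lipschitz function of the others on each set $Q(x,b)$. By (4.2) and Fubini's theorem, it therefore suffices to treat points $\bar z=(q,\varphi(q))\in\operatorname{gph}Q$ at which Theorem 4.3 and Proposition 4.4 apply.

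Put $\Phi(q',t)=t-\varphi(q')$, so that $S=\{\Phi\ge0\}$. The function $\Phi$ is strictly differentiable at $\bar z$. By (4.8), for $h=(u,y)$,
$$\Phi(\bar z+h)=\langle\mu,y\rangle-\langle\xi,u\rangle-\mathfrak q(h)+o(|h|^2). \tag{4.11}$$
Here $\mu=\mu_Y(q)\in\operatorname{int}C^*$, and $\mathfrak q$ is the form $\frac12\nabla^2\varphi(q)$ in the first $n-1$ coordinates.

(a) We claim that there is a dilating cone $C'$ such that
$$G(x,b)\cap(y-C')\subset\{y\}\qquad\text{for all }(x,b,y)\in\operatorname{gph}\varphi\text{ near }\bar z .$$
Otherwise there are points $z_k=(x_k,b_k,y_k)\to\bar z$ of $\operatorname{gph}\varphi$ and vectors $d_k\ne0$ with
$$y_k-d_k\in G(x_k,b_k),\qquad\operatorname{dist}(d_k/|d_k|,C)\to0 .$$
The vectors $d_k$ are bounded, because $\bar\mu$ is bounded below on $S$ over $X_0$ and is strictly positive on $\{0\}\times(C\setminus\{0\})$. Any cluster point $d$ lies in $C$ and satisfies $\bar y-d\in G(\bar x,\bar b)$. The minimality of $\bar y$ gives $d_k\to0$. Strict differentiability now yields
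$$0\le\Phi\big(z_k-(0,0,d_k)\big)-\Phi(z_k)=-\langle\mu,d_k\rangle+o(|d_k|).$$
This is impossible since $\mu\in\operatorname{int}C^*$, and the claim follows.

The intersection in the claim is nonempty, because $y\in G(x,b)+C$. So $y$ belongs to $G(x,b)$ and is properly minimal. Together with (4.2), this proves (a).

(b), (c) The formula for $DQ(\bar z)$ follows from (a) and (4.11). Let $\bar h\in\operatorname{gph}DQ(\bar z)$, and let $\Delta(u)$ be the hyperplane on the right of (4.10). If $t_k\downarrow0$ and $(u_k,y_k)\to(u,y)$, then (4.11) gives
$$t_k^{-2}\,\Phi\big(\bar z+t_k\bar h+t_k^2(u_k,y_k)\big)\to\langle\mu,y\rangle-\langle\xi,u\rangle-\mathfrak q(\bar h). \tag{4.12}$$
Hence $D^2Q(\bar z,\bar h)(u)\subset\Delta(u)$ and $D^2(G+C)(\bar z,\bar h)(u)\subset\Delta(u)+\mathbb R_+e$.

Conversely, let $y\in\Delta(u)$, and let $t_k\downarrow0$ and $u_k\to u$ be arbitrary. Adding $se$ to a point increases $\Phi$ by $s$. By (4.12) there are therefore $\varepsilon_k\to0$ such that, for large $k$,
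$$\bar z+t_k\bar h+t_k^2(u_k,\ y+\varepsilon_ke)\in\operatorname{gph}\varphi .$$
By (a), these points lie in the graphs of $P$, $Q$ and $R$. Adding nonnegative multiples of $t_k^2e$ keeps them in $S$. This proves (c), and it gives
$$D^2Q(\bar z,\bar h)(u)=\Delta(u)\subset D^2G(\bar z,\bar h)(u)\subset D^2(G+C)(\bar z,\bar h)(u)=\Delta(u)+\mathbb R_+e .$$
Since $\mu\in\operatorname{int}C^*$, any set between $\Delta(u)$ and $\Delta(u)+\mathbb R_+e$ has $\Delta(u)$ as its set of properly minimal, minimal and weakly minimal points. The proof is complete. $\square$

Setting $\bar h=0$ in (4.10) gives Tanino's formula $DQ=\operatorname{Min}_CDG$ at the same points. Setting $m=1$ and $C=\mathbb R_+$ in Theorem 4.3 gives the following scalar result.

**Corollary 4.6.** *Assume (A1) and (A2) with $m=1$ and $C=\mathbb R_+$. The lower semicontinuous hull of the value function*
$$(x,b)\mapsto\inf\{f(w,x):\ g(w,x)\in b-K\}$$
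*has a second-order expansion at almost every point where it is finite, and it is Lipschitz near almost every such point.*

The next example shows that exceptional sets are needed and that the right-hand side must be allowed to vary.

**Example 4.7.** Let $A\subset Y$ be nonempty and compact, let $(y_s)$ be dense in $A$, and let $p=0$ and $K=\{0\}$.

First take $W=\ell^2$, $f(w)=\sum w_s^2y_s$ and $g(w)=\|w\|^2$. Then $G(b)=b\operatorname{conv}A$ for $b>0$. So the frontier of every compact convex set occurs, and Theorem 4.3 contains Alexandrov's theorem.

Next take $W=\ell^2\times Y$, $f(w,y)=y$, and
$$g(w,y)=\Big(\sum w_s^2,\ \ \sum w_s^2y_s-y,\ \ \sum w_s^2|y_s|^2-|y|^2\Big).$$
Condition (A2) holds, because $\tau g_1-g_3$ is uniformly convex for large $\tau$. We have
$$g_1\operatorname{dist}(y,A)^2\le\sum w_s^2|y_s-y|^2=g_3-2\langle y,g_2\rangle+|y|^2(g_1-1).$$
Hence $G(1,0,0)\subset A$. Each $y_s$ is attained, so $G(1,0,0)=A$. At a single right-hand side, the set of attainable values is therefore an arbitrary compact set.

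Our last example shows that Theorem 4.5 does not extend to degree three.

**Example 4.8.** Choose $\delta>0$ with $B(e,6\delta)\subset C$. Let $A\subset B(-e,\delta)$ be compact, with a dense sequence $(y_s)$. On $W=\ell^2$ consider the problem
$$\operatorname{Min}_C\ \sum_sw_s^3y_s\qquad\text{subject to}\qquad\|w\|^2\le b .$$
The constraint is uniformly convex, and $G(b)=b^{3/2}G(1)$. We claim that $A\subset G(1)\subset A+C$.

The first inclusion follows by evaluating $f$ at the basis vectors. For the second, note that $-y_s\in C$, so it suffices to consider $w\ge0$ with $\|w\|=1$. After relabeling, let $t=w_1$ be the largest coordinate. The other coordinates are at most $1/\sqrt2$, so
$$\tau:=\sum_{s\ne1}w_s^3\le\frac{1-t^2}{\sqrt2}\le\frac{1-t^3}{\sqrt2}.$$
The vector $f(w)-y_1$ differs from $(1-t^3-\tau)e$ by at most
$$\delta(1-t^3+\tau)\le6\delta(1-t^3-\tau).$$
So it lies in $C$. This proves the claim, and hence $Q(b)=b^{3/2}\operatorname{Min}_CA$ for every $b>0$.

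Now let $m=2$ and $C=\{y:y_2\ge|y_1|\}$. The compact set
$$\mathcal E=\{s\in[0,1]:\ \operatorname{dist}(s,16^{-k}\mathbb Z)\ge64^{-k}\text{ for all }k\ge1\}$$
has measure at least $1/3$. Put $\chi=-\frac12\operatorname{dist}(\cdot,\mathcal E)$ on $[0,1]$, and let $A$ be a small homothetic copy of the graph of $\chi$ inside $B(-e,\delta)$. All points of $A$ are minimal.

Let $s\in\mathcal E$ be a density point. The quotient $\chi(s+t)/t^2$ vanishes for arbitrarily small $t>0$. It is at most $-4^k/2$ when $s+t$ is the next point of $16^{-k}\mathbb Z$. By continuity, it takes every negative value along some sequence $t\downarrow0$.

At the corresponding point $\bar z\in\operatorname{gph}Q$, and for $\bar h=(0,(1,0))$, both $0$ and $-e$ thus belong to $D^2Q(\bar z,\bar h)(0)\subset D^2G(\bar z,\bar h)(0)$. Consequently
$$D^2Q(\bar z,\bar h)(0)\not\subset\operatorname{WMin}_CD^2G(\bar z,\bar h)(0).$$
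This happens on a subset of $Q(b)$ of positive length, for every $b>0$.

Here $G$ is locally Lipschitz for $b>0$. The example therefore also shows that the Aubin property alone, as assumed in [12, Theorem 4.19], does not imply $D^2R\subset\operatorname{WMin}_CD^2G$.

## 5. CONCLUSION

For quadratic problems satisfying (A1) and (A2), with $G$ closed as in (4.1), the second-order sensitivity formula holds almost everywhere, for any number of decision variables. Second-order semidifferentiability of the frontier and strict positivity of its normal, which the pointwise theory has to assume or secure by further conditions, also hold almost everywhere. The examples show that the degree cannot be raised and that the right-hand side cannot be held fixed. We have not determined whether (A2) can be dropped when only the right-hand side is perturbed.

## REFERENCES

[1] A. A. Agrachev and A. Lerario, *Systems of quadratic inequalities*, Proc. London Math. Soc. 105 (2012), 622–660.

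[2] A. D. Alexandrov, *Almost everywhere existence of the second differential of a convex function and some properties of convex surfaces connected with it*, Leningrad State Univ. Annals Math. Ser. 6 (1939), 3–35.

[3] N. X. D. Bao and T. H. Cao, *Second-order sensitivity of efficient solution maps in parametric vector optimization with set constraints*, arXiv:2606.28965 (2026).

[4] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[5] L. Caravenna and S. Daneri, *The disintegration of the Lebesgue measure on the faces of a convex function*, J. Funct. Anal. 258 (2010), 3604–3661.

[6] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim. 26 (2016), 513–534.

[7] G. Ewald, D. G. Larman and C. A. Rogers, *The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space*, Mathematika 17 (1970), 1–20.

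[8] K. Fan, *On a theorem of Weyl concerning eigenvalues of linear transformations I*, Proc. Nat. Acad. Sci. U.S.A. 35 (1949), 652–655.

[9] H. Federer, *Geometric Measure Theory*, Springer, New York, 1969.

[10] J. H. G. Fu, D. Pokorný and J. Rataj, *Kinematic formulas for sets defined by differences of convex functions*, Adv. Math. 311 (2017), 796–832.

[11] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, Berlin, 1976.

[12] A. A. Khan and D. E. Ward, *Toward second-order sensitivity analysis in set-valued optimization*, J. Nonlinear Convex Anal. 13 (2012), 65–83.

[13] I. Kupka, *Counterexample to the Morse–Sard theorem in the case of infinite-dimensional manifolds*, Proc. Amer. Math. Soc. 16 (1965), 954–957.

[14] A. Lerario, L. Rizzi and D. Tiberio, *Sard properties for polynomial maps in infinite dimension*, arXiv:2407.02296.

[15] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. 29 (1962), 341–346.

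[16] D. Pavlica and L. Zajíček, *On the directions of segments and r-dimensional balls on a convex surface*, J. Convex Anal. 14 (2007), 149–167.

[17] B. T. Polyak, *Convexity of quadratic transformations and its use in control and optimization*, J. Optim. Theory Appl. 99 (1998), 553–583.

[18] M. Reed and B. Simon, *Methods of Modern Mathematical Physics IV: Analysis of Operators*, Academic Press, New York, 1978.

[19] J. E. Spingarn and R. T. Rockafellar, *The generic nature of optimality conditions in nonlinear programming*, Math. Oper. Res. 4 (1979), 425–430.

[20] T. Tanino, *Sensitivity analysis in multiobjective optimization*, J. Optim. Theory Appl. 56 (1988), 479–499.

[21] T. Tanino, *Stability and sensitivity analysis in convex vector optimization*, SIAM J. Control Optim. 26 (1988), 521–536.
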